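# Approximation Limits for Project Scheduling with Learning Opportunities and Limited Labor

Claude

*Autonomous unpublished manuscript*

An activity of a project may be performed faster once a designated teacher activity has been completed. Hill and Vossen showed that, without resource constraints, the makespan-minimizing use of such learning opportunities can be found in polynomial time. We ask how much of this benefit can be secured when labor is limited.

Let $\Lambda$ be the largest factor by which learning can shorten an activity. Their algorithm gives a $\Lambda$-approximation for minimizing total workload under a deadline. Followed by list scheduling, it gives a $(\Lambda+1)$-approximation for minimizing the makespan with identical workers, whose number is part of the input.

We prove matching or nearly matching lower bounds, even when every activity has at most one teacher and the combined precedence and learning network is acyclic. For every fixed rational $\Lambda>1$ and $\varepsilon>0$, both problems are NP-hard to approximate within $\Lambda-\varepsilon$. The linear dependence persists when $\Lambda$ grows with the number $n$ of activities, up to $2^{(\log n)^{1-\gamma}}$ for any fixed $\gamma\in(0,1)$. Unless NP has quasi-polynomial algorithms, no polynomial algorithm then achieves $(1-\varepsilon)\Lambda$ for the first problem or $(1/2-\varepsilon)\Lambda$ for the second.

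*Key words:* project management; scheduling; autonomous learning; hardness of approximation

## 1. Introduction

Experience shortens work, and a project plan determines how much experience is available when each activity begins. Hill and Vossen (2024) model this with a network of optional precedences, in which an activity becomes shorter if it waits for its teacher. They minimize the makespan in polynomial time when resources are unlimited, and they suggest the resource-constrained case as a direction for further work.

With limited labor, learning can save both time and work, and the two aims conflict. Waiting for a teacher saves work but may delay the project. In this paper, we study how well an efficient algorithm can resolve this conflict. We consider the minimum workload under a deadline (PSP-D) and the minimum makespan with $m$ identical workers (PSP-W).

The answer is governed by the *speedup* $\Lambda$, the largest factor by which learning can shorten an activity. Duration reductions of 50% and 90%, as used in the experiments of Hill and Vossen, correspond to $\Lambda=2$ and $\Lambda=10$. Simple arguments give the ratios $\Lambda$ for PSP-D and $\Lambda+1$ for PSP-W. Our contributions are the following lower bounds. All of them hold with at most one teacher per activity and an acyclic combined network.

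- For fixed $\Lambda>1$, suppose that one schedule reduces both makespan and workload by almost the factor $\Lambda$, compared with no learning. We show that it is NP-hard to find a schedule that reduces both by any fixed percentage (Theorem 1(a)). Each objective alone can be minimized in polynomial time.
- For fixed $\Lambda>1$, both problems are NP-hard to approximate within $\Lambda-\varepsilon$ (Theorem 1(b) and Corollary 1(a)). If P $\neq$ NP, this determines the best ratio exactly for PSP-D and up to an additive 1 for PSP-W.
- For speedups up to $2^{(\log n)^{1-\gamma}}$, the best ratio is still $\Lambda$ for PSP-D, up to a factor $1-\varepsilon$, and it is $\Theta(\Lambda)$ for PSP-W. This assumes that NP has no quasi-polynomial algorithms (Theorem 2 and Corollary 1(b)). In particular, neither problem then has a polylogarithmic approximation when $\Lambda$ is unrestricted.

Section 2 reviews related work. Section 3 gives the model, the upper bounds and a covering lemma used in both reductions. Section 4 treats a fixed speedup, Section 5 treats large speedups, and Section 6 concludes.

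## 2. Related Literature

Biskup (2008) surveys learning effects in machine scheduling. Hill et al. (2021) study the resource-constrained problem with learning opportunities by constraint programming, and Hill and Vossen (2024) solve its unconstrained version. We know of no earlier approximation results for the resource-constrained model.

Without learning, PSP-W is the classical problem $P|\text{prec}|C_{\max}$. List scheduling is a 2-approximation (Graham 1966), which is optimal under a variant of the Unique Games Conjecture (Svensson 2011). In the discrete time-cost tradeoff problem, time and cost can be approximated simultaneously within a factor 2, however strongly activities can be crashed (Skutella 1998). Our results show that learning behaves differently.

Declining a learning opportunity deletes an arc, so the closest results concern deletion problems. With one worker and one teacher per activity, PSP-W is a weighted feedback arc set problem. It has an $O(\log n\log\log n)$-approximation for every $\Lambda$ (Even et al. 1998). A recent preprint proves that every constant ratio for directed feedback vertex set is NP-hard (OpenAI 2026).

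Under the Unique Games Conjecture, Svensson (2013) proved a strong gap for destroying long paths in acyclic graphs, from which bounds like those of Theorem 1 can be derived. We do not use that conjecture, although we borrow his device of ordered copies to avoid cycles. None of these constant-gap results yields our bounds for large $\Lambda$.

An activity with several alternative teachers can act as an OR gate. Scheduling with AND/OR precedences and the related minimum monotone satisfying assignment problem are hard to approximate (Goldwasser and Motwani 1999, Alekhnovich et al. 2001, Dinur and Safra 2004). Composing a formula with itself to amplify a gap, as we do in Section 5, is a known technique there. A single teacher, however, offers no choice between sources of experience, and forgoing it costs only a bounded delay. Our main task is to enforce disjunctions with this weaker relation, against schedules that are almost $\Lambda$ times too slow.

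Lemma 1 combines standard tools: the multi-prover pigeonhole argument of Feige (1998) and the decoding of biased long codes by small hitting sets, as in Dinur et al. (2005). Its use in Section 4 is in the spirit of the promise problem of Austrin et al. (2017).

## 3. Project Scheduling with Learning and Limited Labor

A project has a set $\mathcal V$ of $n$ activities, acyclic precedences $\mathcal A$, and learning opportunities $\mathcal L$. For $(i,j)\in\mathcal L$, activity $i$ is the *teacher* and $j$ is the *learner*. If the opportunities $L\subseteq\mathcal L$ are active, then $j$ has duration $d_j(L)=d_j-l_j(L)>0$. The reduction $l_j$ is nondecreasing, depends only on opportunities entering $j$, can be evaluated in polynomial time, and satisfies $l_j(\varnothing)=0$. We omit the dummy source and sink.

A *schedule* consists of $L$ and completion times $u$ such that

$$u_j-d_j(L)\ge 0\quad\forall j\in\mathcal V,\qquad u_j-d_j(L)\ge u_i\quad\forall (i,j)\in\mathcal A\cup L .$$

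Its *makespan* is $C=\max_j u_j$ and its *workload* is $W=\sum_j d_j(L)$. It *uses $m$ workers* if at most $m$ activities are in process at any time, in which case $W\le mC$. The number of workers is unrestricted unless stated otherwise. Our problems are:

**PSP-D:** Given a deadline $T$, minimize $W$ subject to $C\le T$.

**PSP-W:** Given $m$, minimize $C$ over the schedules that use $m$ workers.

The speedup of an instance is $\Lambda=\max_j d_j/d_j(\mathcal L)$. We call an instance *basic* if:

- every learner has exactly one teacher, and learning divides its duration by exactly $\Lambda$;
- $(\mathcal V,\mathcal A\cup\mathcal L)$ is acyclic;
- no path in $\mathcal A$ leads from a teacher to its learner.

Basic instances therefore have neither free nor impossible learning in the sense of Hill and Vossen. Choosing $L=\mathcal L$ minimizes their workload and solves PSP-W for $m=1$. A learner in a basic instance is *active* if its opportunity belongs to $L$. The words "precedes" and "predecessor" always refer to $\mathcal A$.

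### 3.1. Approximation Algorithms

**PROPOSITION 1.** *With any number of teachers per activity, PSP-D has a polynomial-time $\Lambda$-approximation and PSP-W has a polynomial-time $(\Lambda+1)$-approximation.*

*Proof.* Hill and Vossen (2024, Theorem 4) compute in polynomial time a schedule $(L^*,u^*)$ of minimum makespan $C^*$. It meets every feasible deadline. Its workload $W^*\le\sum_jd_j$ is at most $\Lambda$ times the workload of any schedule. This proves the first claim.

For the second, apply list scheduling to the precedences $\mathcal A\cup L^*$ and durations $d_j(L^*)$. The resulting makespan is at most $C^*+W^*/m$ (Graham 1966). The first term is at most the optimum, and the second is at most $\Lambda$ times the optimum. ■

### 3.2. Cover Systems

A *cover system* consists of a ground set $U$ and a collection of *clauses*. Each clause $c$ is a list of $k$ subsets $O_{c,1},\dots,O_{c,k}$ of $U$, called its *options*. A set $S\subseteq U$ is an *$N$-cover* if, for every clause, it contains the intersection of some $N$ of its options. Its *density* is $|S|/|U|$. We write $[k]=\{1,\dots,k\}$.

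**LEMMA 1.** *Fix an integer $N\ge1$. Given a 3SAT formula $\varphi$ and an integer $t\ge2$, one can construct in time $|\varphi|^{t^{O(1)}}$ a cover system with $N<k\le t^{O(1)}$ such that:*

*(a) if $\varphi$ is satisfiable, there is a 1-cover of density at most $1/t$;*

*(b) otherwise, every $N$-cover has density at least $1-2^{-t}$.*

*Proof.* We use the PCP theorem and parallel repetition in the following form (Arora et al. 1998, Raz 1998, Feige 1998). For $\rho\in(0,1/2]$, one can construct in time $|\varphi|^{O(\log(1/\rho))}$ a bipartite graph $(Y,Z,E)$ that is regular on each side, an alphabet $\Sigma$ of size $\rho^{-O(1)}$, and maps $\pi_{yz}:\Sigma\to\Sigma$ for $yz\in E$. A labeling $a$ satisfies $yz$ if $\pi_{yz}(a_y)=a_z$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a fraction $\rho$ of them. We take

$$q=t^2,\qquad h=2Nq^N,\qquad \rho=\tfrac12\,3^{-(N+1)}(N+1)^{-2}h^{-2}.$$

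*Step 1: A preliminary system.* Let $U_0$ consist of all pairs $(y,f)$ with $y\in Y$ and $f:\Sigma\to[q]$. For $A\subseteq\Sigma$, let $[y,A]$ be the set of pairs $(y,f)$ with $f\equiv1$ on $A$.

Create a clause for every $z\in Z$ and every sequence $y_0,\dots,y_N$ of neighbors of $z$, with repetitions allowed. Its options are the sets $\bigcup_i[y_i,\{a_i\}]$ for all tuples $(a_0,\dots,a_N)$ whose images $\pi_{y_iz}(a_i)$ coincide. If some clause has no option, then $\varphi$ is unsatisfiable, and we output a single clause whose options all equal a one-element ground set. Otherwise, repeat options until each clause has $k=(N+1)|\Sigma|^{N+1}$ of them.

A labeling $a$ that satisfies all edges gives the 1-cover $\bigcup_y[y,\{a_y\}]$, which has density $1/q$.

*Step 2: If $\varphi$ is unsatisfiable, every $N$-cover $S_0$ has density greater than $1/2$.* Suppose not. Call $y$ *light* if $S_0$ contains at most $3/4$ of the pairs $(y,f)$. At least a third of $Y$ is light.

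For light $y$, consider the nonempty sets $A$ with $|A|\le N$ and $[y,A]\subseteq S_0$. If $\ell$ of them are pairwise disjoint, independence gives $(1-q^{-N})^\ell\ge1/4$, so $\ell\le2q^N$. The union $H_y$ of a maximal disjoint family therefore has at most $h$ elements and meets all of these sets.

Consider a clause in which $y_0,\dots,y_N$ are all light, and take $N$ options whose intersection lies in $S_0$. Let $A_i$ be the set of $i$-th entries of their tuples. Then $[y_i,A_i]\subseteq S_0$, so $H_{y_i}$ contains the $i$-th entry of one of these $N$ tuples. Two of the $N+1$ indices, say $i$ and $j$, use the same tuple. Hence $\pi_{y_iz}(H_{y_i})$ and $\pi_{y_jz}(H_{y_j})$ intersect.

By regularity and Jensen's inequality, a random clause has only light vertices with probability at least $3^{-(N+1)}$. Thus two independent random neighbors of a random $z$ are light and have intersecting images with probability at least $3^{-(N+1)}(N+1)^{-2}$.

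Label each light $y$ by a random element of $H_y$. Label each $z$ by choosing a random neighbor $y'$ and taking the image of an independent random element of $H_{y'}$. Use arbitrary labels where these rules are undefined. The expected fraction of satisfied edges is at least $2\rho$, a contradiction.

*Step 3: Amplification.* Let $U=U_0^t$. For every coordinate $i\in[t]$ and every preliminary clause, create a clause in which each option $O$ is replaced by $\{\omega\in U:\omega_i\in O\}$. If $\varphi$ is satisfiable, the tuples with some coordinate in the 1-cover of Step 1 form a 1-cover of density at most $t/q=1/t$.

Otherwise, let $S$ be an $N$-cover. For each $i$, the elements $v$ with $\{\omega:\omega_i=v\}\subseteq S$ form an $N$-cover of the preliminary system, which has density greater than $1/2$. Hence $S$ misses at most a fraction $2^{-t}$ of $U$. ■

Replacing every element of $U$ by the same number of identical copies preserves (a) and (b).

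## 4. Project Scheduling with a Fixed Speedup

We first consider a fixed rational $\Lambda>1$. The key observation concerns a long chain of learners that takes its teachers from many other chains in rotation. If all but one of those chains are fast, then it is fast too, because it forgoes few opportunities. If all of them are slow, then it is slow too. Stacking such chains lets us test whether a set is a cover.

### 4.1. A Building Block

Fix a rational $\delta\in(0,1/10)$. Apply Lemma 1 with $N=t=\lceil\Lambda/\delta\rceil$, so that $1/t\le\delta/\Lambda$ and $2^{-t}\le\delta$. Define the constants

$$\Delta=\lceil4k\Lambda/\delta\rceil,\qquad X=N\Delta,\qquad R=\lceil\Lambda X/\delta\rceil .$$

We divide the *positions* $1,\dots,X$ into $N$ *stages* of $\Delta$ consecutive positions. Every learner has duration $\Lambda$, which learning reduces to 1. Every other activity has duration 1.

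A *block* consists of $R$ numbered *copies* and a closing activity $e$. Each copy contains the following activities.

1. One *gate*.
2. For every $v\in U$, a *supply*. This is a learner whose teacher is the gate.
3. For every clause $c$ and every $P\subseteq[k]$ with $|P|=N$, a *collector* $(c,P)$. It is preceded by the supplies of all $v\in\bigcap_{i\in P}O_{c,i}$.
4. For every clause $c$, every $P\subseteq[k]$ with $|P|>N$, and every position $x$, a learner $(c,P,x)$. Let $i$ be the element of rank $1+(x\bmod|P|)$ in $P$. The teacher is $(c,P\setminus\{i\},x)$, or the collector $(c,P\setminus\{i\})$ if $|P|=N+1$.
5. *Barriers* $b_1,\dots,b_N$. Barrier $b_s$ is preceded by $(c,[k],s\Delta)$ for every clause $c$.

Within a stage, $(c,P,x-1)$ precedes $(c,P,x)$. For $1\le s<N$, barrier $b_s$ precedes every $(c,P,s\Delta+1)$. The gate of a copy is preceded by the last barriers of all earlier copies. All gates and all last barriers precede $e$.

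To see that the combined network is acyclic, order the copies by number. Within a copy, list the gate, the supplies, the collectors, and then the remaining learners by $(x,|P|)$, with each barrier after its stage. Supplies have no predecessors and collectors have no successors. For $P\ne[k]$, all successors of $(c,P,x)$ have the same $P$. So no teacher is joined to its learner by a precedence path, and the block is basic.

Let $n_0=R|U|$ be the number of supplies and $n_1$ the number of other activities. Let $K=\lceil1/\delta\rceil$. Replicating the elements of $U$ does not change $n_1$, so we may assume that

$$n_0=\mu X\quad\text{for an integer }\mu\ge Kn_1/\delta. \tag{1}$$

### 4.2. Analysis of the Block

**LEMMA 2.** *If $\varphi$ is satisfiable, there are $L\subseteq\mathcal L$ and a partition of the block into $F_1,\dots,F_4$ such that no arc of $\mathcal A\cup L$ leads to an earlier part, and:*

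- *$F_1$ consists of at most $\delta n_0/\Lambda$ supplies, all inactive;*
- *$F_2$ contains $e$, and every path in it has total duration at most $(1+2\delta)X+3$;*
- *$F_3$ consists of the remaining supplies, all active;*
- *every path in $F_4$ has total duration at most $\delta X$.*

*Proof.* Take a 1-cover $S$ of density at most $\delta/\Lambda$, and choose $i_c$ with $O_{c,i_c}\subseteq S$ for every clause $c$. Call $(c,P)$ and $(c,P,x)$ *live* if $i_c\in P$. Activate the supplies outside $S$ and the live learners whose teacher is live.

Let $F_1$ be the supplies in $S$ and $F_3$ the other supplies. Let $F_2$ consist of the live activities, the barriers, the gates and $e$. Let $F_4$ be the rest. A live collector is preceded only by supplies in $S$, and every $(c,[k],x)$ is live. Hence no arc leads to an earlier part.

Consider a path through live learners of one stage. A precedence arc increases $x$, while a learning arc keeps $x$ and enlarges $P$. The path therefore has at most $\Delta+k$ learners, which form at most $k$ runs with constant $P$. Within a run, only one in every $|P|>N$ consecutive learners is inactive. Including the following barrier, the duration of the path is at most

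$$\Delta+k+\Lambda\Big(\frac{\Delta+k}{N}+k\Big)+1\le(1+\delta)\Delta+4k\Lambda\le(1+2\delta)\Delta .$$

A path in $F_2$ crosses at most $N$ stages and additionally contains at most one collector, one gate and $e$. This gives the bound for $F_2$.

A path in $F_4$ is a single collector or a run within one stage. Its duration is at most $\Lambda\Delta\le\delta X$. ■

Call a supply *early* if it starts before its gate is completed. An early supply is inactive.

**LEMMA 3.** *Suppose that $\varphi$ is unsatisfiable and that no activity of the block starts before time $\tau$. Then $u_e\ge\tau+\Lambda X$, or at least $(1-2\delta)n_0$ supplies are early.*

*Proof.* Call a copy *deficient* if its early supplies do not form an $N$-cover. Consider a deficient copy, and let $G$ be the completion time of its gate. There is a clause $c$ for which every collector $(c,P)$ has a predecessor that is not early. All these collectors finish after $G$. We claim that

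$$u_{(c,P,x)}\ge\min\{G,\ \tau+\Lambda x\}\qquad\text{for all }P\text{ and }x. \tag{2}$$

We use induction on $x$ and, for equal $x$, on $|P|$.

*Case 1: $(c,P,x)$ is active.* It follows its teacher. The teacher is a collector of $c$, or a learner at position $x$ with a smaller set, so (2) holds.

*Case 2: $(c,P,x)$ is inactive.* If $x=1$, it starts no earlier than $\tau$. Otherwise it follows $(c,P,x-1)$ or, through a barrier, $(c,[k],x-1)$. In each case it starts no earlier than $\min\{G,\tau+\Lambda(x-1)\}$ and takes time $\Lambda$, so (2) holds.

The last barrier of the copy thus finishes no earlier than $\min\{G,\tau+\Lambda X\}$, and every later gate finishes at least one time unit after that barrier. By induction, the last barrier of the $i$-th deficient copy finishes no earlier than $\tau+\min\{i,\Lambda X\}$.

If at least $\Lambda X$ copies are deficient, it follows that $u_e\ge\tau+\Lambda X$. Otherwise, at most $\delta R$ copies are deficient. Each of the other copies has at least $(1-\delta)|U|$ early supplies by Lemma 1(b). ■

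### 4.3. Hardness of Approximation

Let $C_0$ and $W_0$ denote the minimum makespan and the workload when $L=\varnothing$.

**THEOREM 1.** *Fix a rational $\Lambda>1$ and a sufficiently small $\varepsilon>0$. The following hold for basic instances with speedup $\Lambda$ in which $d_j=\Lambda$ for all learners and $d_j=1$ for all other activities.*

*(a) It is NP-hard to distinguish between these two cases:*

- *some schedule has $C\le(1+\varepsilon)C_0/\Lambda$ and $W\le(1+\varepsilon)W_0/\Lambda$;*
- *every schedule has $C\ge(1-\varepsilon)C_0$ or $W\ge(1-\varepsilon)W_0$.*

*(b) It is NP-hard to approximate PSP-W within $\Lambda-\varepsilon$.*

*Proof.* The block has polynomial size because $N,t,k,X$ and $R$ are constants. We use the inequalities $\delta X\ge\Lambda+4$ and $\delta X\ge N+2$. By (1), we also have $\Lambda n_1\le\delta n_0$.

(a) Take a single block. Then $\Lambda X\le C_0\le\Lambda X+N+2\le(1+\delta)\Lambda X$ and $\Lambda n_0\le W_0\le(1+\delta)\Lambda n_0$. If $\varphi$ is satisfiable, executing $F_1,\dots,F_4$ in turn gives

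$$C\le\Lambda+\big((1+2\delta)X+3\big)+1+\delta X\le(1+4\delta)X,$$

$$W\le n_0+\delta n_0+\Lambda n_1\le(1+2\delta)n_0 .$$

Otherwise, Lemma 3 gives $C\ge\Lambda X$ or $W\ge(1-2\delta)\Lambda n_0$. Choosing $\delta$ small proves (a).

(b) Take $K$ blocks, and let the closing activity of each precede all activities of the next. The instance is still basic. Let $m=\mu+Kn_1$, so that $m\le(1+\delta)\mu$ by (1).

Suppose that $\varphi$ is satisfiable. Reserve $\mu$ workers for the supplies and give every other activity its own worker. Divide time into periods of length $(1+4\delta)X$. In period $i\le K$, first execute $F_1$ of block $i$, which takes at most $\Lambda\lceil\delta X/\Lambda\rceil\le\delta X+\Lambda$ time units. Then execute $F_2$ of block $i$. Meanwhile, the reserved workers execute $F_3$ of block $i-1$, if there is one, in at most $X$ time units. One further period suffices for $F_3$ of block $K$, followed by all parts $F_4$. The makespan is at most

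$$(K+1)(1+4\delta)X\le(1+\delta)(1+4\delta)KX .$$

Suppose that $\varphi$ is unsatisfiable. Let $\tau_i$ be the completion time of the $i$-th closing activity, with $\tau_0=0$. The early supplies of block $i$ are processed within $[\tau_{i-1},\tau_i+\Lambda]$. By Lemma 3, either $\tau_i-\tau_{i-1}\ge\Lambda X$ or

$$m(\tau_i-\tau_{i-1}+\Lambda)\ge(1-2\delta)\Lambda\mu X .$$

In both cases $\tau_i-\tau_{i-1}\ge(1-4\delta)\Lambda X$. The makespan is therefore at least $(1-4\delta)\Lambda KX$. The ratio of the two bounds tends to $\Lambda$ as $\delta\to0$. ■

## 5. Project Scheduling with Large Speedups

The block of Section 4 grows too quickly with $\Lambda$ to handle large speedups. We now give a construction whose size has an exponent that is almost logarithmic in $\Lambda$.

The project is a tree of clocks, where a clock is a chain of unit activities. A clock can get ahead of its parent only if the clocks of a 1-cover of its children get ahead of it. At the leaves, getting ahead means forgoing learning and is paid for in labor.

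### 5.1. A Tree of Clocks

Fix a rational $\delta\in(0,1/10)$, and let $\Lambda>1$ be any rational. Set

$$D=\big\lceil\log_2(\lceil\Lambda\rceil/\delta)\big\rceil,\qquad t=\lceil\log_2(D/\delta)\rceil,\qquad B=\lceil4/\delta\rceil,$$

and apply Lemma 1 with $N=1$. For $0\le i<D$ and $a\in[k]$, define

$$p_{i,a}=B^{(D-i)k-a+1},\qquad r_{i,a}=1+\sum_{b=a}^kp_{i,b},\qquad r_i=r_{i,1},\qquad r_D=2 .$$

In lexicographic order, the numbers $p_{i,a}$ are decreasing powers of $B$ that end with $B$. Hence

$$r_{i,a}+r_{i+1}\le p_{i,a}+\frac{p_{i,a}}{B-1}+2\le(1+\delta)p_{i,a}. \tag{3}$$

Let $X=\lceil(D+3)\Lambda r_0/\delta\rceil$. The *nodes* of the tree are the words $w$ over $U$ of length at most $D$, and the depth of a node is its length. The root is the empty word, and the children of $w$ are the words $wv$ with $v\in U$. The project has the following activities.

1. *Marks.* Every node $w$ has a chain of unit activities $(w,x)$ for $x=-r_0,\dots,X$, in which $(w,x-1)$ precedes $(w,x)$.
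2. *Timers.* For each $x\in[X]$, an activity of duration $\Lambda r_0$ is preceded by the root's mark at $x-r_0$. It is the *reference* of the root at $x$. For a node of depth $i\ge1$, the reference at $x$ is its parent's mark at $x-r_i$.
3. *Relays.* For every node $w$ of depth $i<D$, every clause $c$ and every $x\in[X]$, there are learners $j_1,\dots,j_k$. Learner $j_a$ has duration $\Lambda p_{i,a}$, which learning reduces to $p_{i,a}$. It is preceded by the marks $(wv,x-r_{i,a})$ for $v\in O_{c,a}$. The teacher of $j_1$ is the reference of $w$ at $x$, and the teacher of $j_a$ is $j_{a-1}$ for $a>1$. Finally, $j_k$ precedes $(w,x)$.
4. *Supplies.* For every leaf $w$ and every $x\in[X]$, there are $\nu$ learners of duration $\Lambda$, which learning reduces to 1. Their teacher is the reference of $w$ at $x$, and they precede $(w,x)$.

Here $\nu=\lceil n_1/\delta\rceil$, where $n_1$ now counts the marks, timers and relay learners. Put $\mu=\nu|U|^D$, so that there are $\mu X$ supplies.

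To see that the combined network is acyclic, rank the activities created for position $x$ as follows. The mark has rank $x$, a supply has rank $x-1$, relay learner $j_a$ has rank $x-r_{i,a}+p_{i,a}$, and the timer has rank $x-r_0+1/2$. Every arc increases the rank. Precedence arcs never lead to a deeper node, and neither timers nor $j_1,\dots,j_{k-1}$ have successors. So no teacher is joined to its learner by a precedence path, and the instance is basic.

### 5.2. Analysis of the Tree

**LEMMA 4.** *If $\varphi$ is satisfiable, some schedule uses at most $(1+2\delta)\mu$ workers and has makespan at most $(1+\delta)X$.*

*Proof.* Take a 1-cover $S$ of density at most $1/2$. Call a node *selected* if all its letters belong to $S$. In particular, the root is selected. Let $\ell(w)$ be the length of the longest selected prefix of $w$, and put

$$h_w=(D+2-\ell(w))\Lambda r_0 .$$

A selected child has an offset $h$ that is $\Lambda r_0$ below that of its parent. Any other child has the same offset as its parent.

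Complete mark $(w,x)$ at time $x+h_w$, and start each timer as early as possible. The *slot* of relay learner $j_a$ at $(w,x)$ starts at $x+h_w-r_{i,a}$ and has length $p_{i,a}$. The slots of a relay are consecutive, and the last one ends when the mark $(w,x)$ starts. All predecessors of $j_a$ are complete when its slot starts.

If $w$ is not selected, its reference at $x$ is complete when the first slot starts. Activate all its relay learners and run them in their slots.

If $w$ is selected, choose for each clause $c$ an index $a$ with $O_{c,a}\subseteq S$. The predecessors of $j_a$ belong to selected children, so they finish $\Lambda r_0$ before its slot starts. We can therefore leave $j_a$ inactive and still complete it at the end of its slot. Activate the later learners and run them in their slots. Leave the earlier learners inactive and start them when their slots start. No activity waits for them.

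Complete the supplies of a leaf $w$ at position $x$ at time $x-1+h_w$. Activate them exactly when $w$ is not selected, in which case their teacher finishes at $x-2+h_w$.

All start times are nonnegative because $h_w\ge2\Lambda r_0$. The makespan is at most $X+(D+3)\Lambda r_0\le(1+\delta)X$.

The supplies of an unselected leaf occupy $\nu$ workers, and those of a selected leaf occupy at most $\lceil\Lambda\rceil\nu$. At most a fraction $2^{-D}\le\delta/\lceil\Lambda\rceil$ of the leaves are selected. Giving each remaining activity its own worker adds $n_1\le\delta\mu$ workers. ■

In the unsatisfiable case, a clock might gain time at some positions and spend it at others. We control this by considering only the first position at which its lead exceeds a given level.

**LEMMA 5.** *If $\varphi$ is unsatisfiable, every schedule satisfies*

$$\frac CX+\frac{W}{\mu X}\ge1+(1-2\delta)\Lambda .$$

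*Proof.* Let $\sigma=\Lambda/(1+\delta)$. We show that the left side is at least $1+(1-\delta)\sigma$, which suffices. Every schedule has $W\ge\mu X$ and $C\ge X$. We may therefore assume that $C<\sigma X$, and hence that $\sigma>1$.

Define the *lead* of node $w$ at position $x$ by

$$\psi_w(x)=\sigma x-u_{(w,x)} .$$

Then $\psi_w(x)\le0$ for $x\le0$, and $\psi_w(x)-\psi_w(x-1)\le\sigma-1$.

Fix $\theta$ with $0\le\theta<\sigma X-C$, and put $\theta_0=\theta$ and $\theta_{i+1}=\theta_i+\sigma r_{i+1}$. For a node $w$ of depth $i$, let $x_w$ be the first position with $\psi_w(x_w)>\theta_i$, if there is one. Note that $x_w\ge1$. We say that $w$ *escapes* if $x_w$ exists and the mark $(w,x_w)$ finishes strictly before the reference of $w$ at $x_w$ finishes.

*Step 1: The root escapes.* Let $w$ be the root. Its lead at $X$ is at least $\sigma X-C>\theta$, so $x=x_w$ exists. Since $\psi_w(x-r_0)\le\theta<\psi_w(x)$, we have

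$$u_{(w,x)}<u_{(w,x-r_0)}+\sigma r_0 .$$

The right side is at most the completion time of the timer.

*Step 2: If a node $w$ of depth $i<D$ escapes, the letters of its escaping children form a 1-cover.* Let $x=x_w$ and fix a clause $c$. The learners of its relay at $(w,x)$ are not all active, since otherwise $(w,x)$ would follow its reference. Let $j_a$ be the last inactive one. The mark $(w,x)$ follows $j_a$, so every $v\in O_{c,a}$ satisfies

$$u_{(wv,\,x-r_{i,a})}\le u_{(w,x)}-\Lambda p_{i,a}.$$

By (3), $\Lambda p_{i,a}\ge\sigma(r_{i,a}+r_{i+1})$. Therefore

$$\psi_{wv}(x-r_{i,a})\ge\psi_w(x)+\Lambda p_{i,a}-\sigma r_{i,a}>\theta_i+\sigma r_{i+1}=\theta_{i+1}.$$

Thus $x'=x_{wv}$ exists and $x'<x$. The minimality of $x$ gives $\psi_w(x'-r_{i+1})\le\theta_i$, and so

$$u_{(w,\,x'-r_{i+1})}\ge\sigma x'-\theta_{i+1}>u_{(wv,x')} .$$

The mark on the left is the reference of $wv$ at $x'$. Hence $wv$ escapes for every $v\in O_{c,a}$.

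*Step 3: Counting inactive supplies.* By Steps 1 and 2 and Lemma 1(b), the fraction of leaves that escape is at least $(1-2^{-t})^D\ge1-\delta$. If a leaf $w$ escapes, all its $\nu$ supplies at position $x_w$ are inactive.

Apply this to every nonnegative integer multiple $\theta$ of $\sigma-1$ below $\sigma X-C$. There are at least $(\sigma X-C)/(\sigma-1)$ such values. A lead rises by at most $\sigma-1$ per position, so different values give different positions $x_w$ for the same leaf. Consequently, at least $(1-\delta)\mu(\sigma X-C)/(\sigma-1)$ supplies are inactive. Each adds $\Lambda-1\ge\sigma-1$ to the workload, and we obtain

$$W\ge\mu X+(1-\delta)\mu(\sigma X-C).$$

Dividing by $\mu X$ and adding $C/X$ completes the proof. ■

### 5.3. Hardness of Approximation

**THEOREM 2.** *Fix $\varepsilon\in(0,1/2)$. Given a 3SAT formula $\varphi$ and a rational $\Lambda>1$, one can construct a basic instance with speedup $\Lambda$, together with numbers $m$ and $T$, such that:*

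*(a) if $\varphi$ is satisfiable, some schedule uses $m$ workers and has $C\le T$, and hence $W\le mT$;*

*(b) otherwise, every schedule, with any number of workers, satisfies*

$$\frac CT+\frac W{mT}\ge(1-\varepsilon)(\Lambda+1).$$

*The number of activities is at most $|\varphi|^{D(\log D)^{O(1)}}$, where $D=O(\log 2\Lambda)$. The running time is polynomial in this bound and the encoding length of $\Lambda$.*

*Proof.* Choose a rational $\delta\le\varepsilon/5$, and let $m=\lfloor(1+2\delta)\mu\rfloor$ and $T=(1+\delta)X$. Lemma 4 gives (a). By Lemma 5, the left side in (b) is at least

$$\frac{(1-2\delta)(\Lambda+1)}{(1+\delta)(1+2\delta)}\ge(1-5\delta)(\Lambda+1).$$

The number of activities is polynomial in $|U|^D$, the size of the cover system, and $X=O(D\Lambda B^{Dk})$. The size bound follows from Lemma 1, because $t=O(\log D)$, $k=t^{O(1)}$ and $\Lambda\le2^D$. ■

**COROLLARY 1.** *Fix $\varepsilon\in(0,1/2)$ and $\gamma\in(0,1)$.*

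*(a) For every fixed rational $\Lambda>1$, it is NP-hard to approximate PSP-D within $(1-\varepsilon)\Lambda$ on basic instances with speedup $\Lambda$.*

*(b) Let $\Lambda(n)$ be an integer function, computable in time polynomial in $n$, with $2\le\Lambda(n)\le2^{(\log n)^{1-\gamma}}$. Consider basic instances with $n$ activities and speedup $\Lambda(n)$. Unless every problem in NP has a quasi-polynomial-time algorithm, no polynomial-time algorithm approximates PSP-D within $(1-\varepsilon)\Lambda(n)$ or PSP-W within $(1/2-\varepsilon)\Lambda(n)$ on these instances.*

*Proof.* Apply Theorem 2 with $\varepsilon/3$, and suppose that $\varphi$ is satisfiable. An algorithm for PSP-D with the stated ratio returns a schedule with

$$C/T+W/(mT)\le1+(1-\varepsilon)\Lambda .$$

An algorithm for PSP-W with the stated ratio returns a schedule with

$$C/T+W/(mT)\le2C/T\le(1-2\varepsilon)\Lambda .$$

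Both bounds are below $(1-\varepsilon/3)(\Lambda+1)$, so either algorithm decides satisfiability. For fixed $\Lambda$ the reduction is polynomial, which proves (a).

For (b), choose $n=2^{\lceil(\log|\varphi|)^{2/\gamma}\rceil}$ and $\Lambda=\Lambda(n)$. The logarithm of the number of activities constructed is at most $(\log n)^{1-\gamma/2+o(1)}$, which is less than $\log n$ for large formulas. Split one timer into a chain of shorter activities, the last of which is the teacher, to obtain exactly $n$ activities. Lemmas 4 and 5 remain valid, and the reduction takes quasi-polynomial time. ■

## 6. Conclusion

Learning opportunities can be exploited optimally when only time matters. In acyclic networks, they can also be exploited optimally when only labor matters. We have shown that when both matter, the best polynomial-time guarantee is proportional to the speedup itself. This holds for fixed speedups if P $\neq$ NP, and for speedups up to $2^{(\log n)^{1-\gamma}}$ if NP has no quasi-polynomial algorithms.

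The results also limit what mathematical programming relaxations can offer in the worst case. By the proof of Proposition 1, the lower bound $\max\{C^*,\sum_jd_j(\mathcal L)/m\}$ is always within a factor $\Lambda+1$ of the optimum of PSP-W. By the gap in the proof of Theorem 1(b), no lower bound computable in polynomial time is always within $\Lambda-\varepsilon$ for fixed $\Lambda$, unless P $=$ NP. This includes every linear relaxation that can be built and solved in polynomial time.

Two gaps remain for PSP-W. For fixed $\Lambda$, we do not close the interval between $\Lambda$ and $\Lambda+1$. Showing that $\Lambda+1$ is optimal for all $\Lambda>1$ would also prove the optimality of Graham's factor 2. For large $\Lambda$, the leading constant lies between $1/2$ and 1. It would also be useful to identify structural properties of real projects that permit better guarantees.

## References

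Alekhnovich M, Buss S, Moran S, Pitassi T (2001) Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic* 66(1):171–191.

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3):501–555.

Austrin P, Guruswami V, Håstad J (2017) (2+ε)-Sat is NP-hard. *SIAM Journal on Computing* 46(5):1554–1573.

Biskup D (2008) A state-of-the-art review on scheduling with learning effects. *European Journal of Operational Research* 188(2):315–329.

Dinur I, Guruswami V, Khot S, Regev O (2005) A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing* 34(5):1129–1146.

Dinur I, Safra S (2004) On the hardness of approximating label-cover. *Information Processing Letters* 89(5):247–254.

Even G, Naor J, Schieber B, Sudan M (1998) Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20(2):151–174.

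Feige U (1998) A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4):634–652.

Goldwasser MH, Motwani R (1999) Complexity measures for assembly sequences. *International Journal of Computational Geometry & Applications* 9(4–5):371–417.

Graham RL (1966) Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45(9):1563–1581.

Hill A, Ticktin J, Vossen TWM (2021) A computational study of constraint programming approaches for resource-constrained project scheduling with autonomous learning effects. *CPAIOR 2021*, Lecture Notes in Computer Science 12735, 26–44 (Springer).

Hill A, Vossen TWM (2024) Efficient project scheduling with autonomous learning opportunities. *INFORMS Journal on Computing*, doi:10.1287/ijoc.2023.0107.

OpenAI (2026) Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math.

Raz R (1998) A parallel repetition theorem. *SIAM Journal on Computing* 27(3):763–803.

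Skutella M (1998) Approximation algorithms for the discrete time-cost tradeoff problem. *Mathematics of Operations Research* 23(4):909–929.

Svensson O (2011) Hardness of precedence constrained scheduling on identical machines. *SIAM Journal on Computing* 40(5):1258–1274.

Svensson O (2013) Hardness of vertex deletion and project scheduling. *Theory of Computing* 9:759–781.
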